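# Sharp Stability Regions for Adaptive Ensemble Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods often train $N$ critics on one shared target: the ensemble mean plus a multiple $\bar\kappa$ of the ensemble disagreement. Adaptive Ensemble Aggregation (AEA) learns $\bar\kappa$ online. Its convergence theorem is stated for linearized critics with a common kernel and for $|\bar\kappa|$ of order $1-\gamma$. We prove that with a common kernel the critics are stable on every bounded range of $\bar\kappa$. For arbitrary, different kernels and on-policy data, the exact worst-case stability region is
$$|\bar\kappa|<\frac1\gamma\sqrt{\frac{3(N-1)(1-\gamma)}{N+1}}.$$
As the kernels approach each other, the radius grows inversely with their mismatch, and this order is optimal. The guarantees cover target networks and Markovian data. We also show that the uniqueness claimed for AEA is false, and that its equilibria can maximize the normalized Bellman error. A variant with one additional critic converges on every bounded range. When the critics share a tangent space, its limit is the AEA fixed point that globally minimizes this error, with a floor on the normalizer.

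## 1 Introduction

Bootstrapped value estimates tend to be too high, and critic ensembles are the usual remedy. TD3 (Fujimoto et al., 2018) bootstraps from the smaller of two critics. REDQ (Chen et al., 2021) uses the minimum over a random subset of a larger ensemble. Later methods subtract a learned multiple of the ensemble's spread (Cetin and Celiktutan, 2023; Nauman et al., 2024). In AEA, Werge et al. (2025) learn this multiple from the sign of the Bellman residual.

The main theorem of Werge et al. (their Theorem 4.1) concerns a fixed policy and critics in the neural tangent kernel regime. It restricts the parameter to
$$|\bar\kappa|<\frac{1-\gamma}{\gamma\,\mathrm{Lip}(\delta)},\tag{1}$$
where $\mathrm{Lip}(\delta)$ is the sup-norm Lipschitz constant of the disagreement. It then asserts almost sure convergence to a unique equilibrium that minimizes a normalized absolute Bellman error. For $N=10$ and $\gamma=0.99$, the radius in (1) is about $0.009$, whereas their experiments start from $\bar\kappa=-0.8$. This raises three questions:

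- How large can $\bar\kappa$ be before the critics become unstable?
- How does the answer depend on the differences between the critics?
- Where does the learned parameter go, and can it be made to reach an optimum?

Theorem 4.1 enlarges (1) to the whole real line for a common kernel and gives an explicit region for different kernels. Theorem 4.2 shows that this region cannot be enlarged in the worst case. Two counterexamples in Section 6 show that the original convergence and uniqueness assertions fail as stated, even inside (1). Theorem 4.3 obtains convergence to a deterministic, globally optimal limit after a small change to the algorithm.

## 2 Policy Evaluation with Critic Ensembles

Fix a policy and a discount $\gamma\in(0,1)$, and let $P$ be the induced transition kernel on state-action pairs $x$. A sample $Z=(x,r,x')$ has law $\nu$: here $x\sim d$, $x'\sim P(x,\cdot)$, and $r$ is a bounded reward with conditional mean $\bar r(x)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(d)$. The following assumption holds throughout.

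**Assumption 2.1.**

1. For some $\beta\in(0,1)$ and all $g$, we have $\gamma^2\,\mathbb E\,g(x')^2\le\beta^2\|g\|^2$.
2. The samples $Z_t$ are i.i.d. with law $\nu$, or they form a stationary Markov chain with marginal $\nu$ whose kernel $\mathsf M$ satisfies $\sum_n\sup_z\|\mathsf M^n(z,\cdot)-\nu\|_{\rm TV}<\infty$.
3. The deterministic step sizes $\eta_t,\zeta_t>0$ satisfy $\sum\eta_t=\sum\zeta_t=\infty$, $\sum\eta_t^2<\infty$ and $\zeta_t/\eta_t\to0$. In the Markov case they are nonincreasing.

We call the data *on-policy* if $dP=d$, and then take $\beta=\gamma$. If $d$ is a discounted occupancy measure, then $\gamma\,dP\le d$ and we may take $\beta=\sqrt\gamma$.

Each critic is linearized: $Q_i=f_i+\phi_i^\top\theta^{(i)}$, with a bounded offset $f_i$ and its own bounded, finite-dimensional feature map $\phi_i$. Initial values are treated as deterministic. We assume that $\mathbb E\,\phi_i(x)\phi_i(x)^\top$ is invertible. This loses nothing, since almost surely its null directions are never updated and never affect a sampled value. For an ensemble $Q=(Q_1,\dots,Q_N)$ with $N\ge2$, put $\|Q\|^2=\frac1N\sum_i\|Q_i\|^2$.

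For $u\in\mathbb R^N$, write $\mu(u)=\frac1N\sum_i u_i$ and $\mathrm{sd}(u)^2=\frac1N\sum_i(u_i-\mu(u))^2$. A *disagreement score* $\delta:\mathbb R^N\to[0,\infty)$ is convex, positively homogeneous, invariant under permutations and under adding a constant, and positive on nonconstant vectors. Define
$$c=\max\{\delta(a):\mu(a)=0,\ \mathrm{sd}(a)=1\}.$$
Subadditivity gives
$$|\delta(u)-\delta(u')|\le c\,\mathrm{sd}(u-u').\tag{2}$$

AEA uses the mean absolute difference
$$\delta(u)=\tbinom N2^{-1}\sum_{i<j}|u_i-u_j|=\tbinom N2^{-1}\sum_j(2j-N-1)u_{(j)},$$
where $u_{(1)}\le\dots\le u_{(N)}$. Cauchy–Schwarz, with equality for arithmetic progressions, gives $c=2\sqrt{(N+1)/(3(N-1))}$ for this score. Our theorems hold for every score.

## 3 The AEA Algorithm and a Split Variant

**The AEA recursion.** Let $K$ be a compact interval containing $\bar\kappa_0$. The updates are
$$
\begin{aligned}
y_t&=r_t+\gamma(\mu+\bar\kappa_t\delta)(\bar Q_t(x_t')),\\
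e_t&=(\mu+\kappa(\bar\kappa_t)\delta)(Q_t(x_t))-y_t,\\
\theta^{(i)}_{t+1}&=\theta^{(i)}_t+\eta_t\,\phi_i(x_t)\,(y_t-Q_{i,t}(x_t)),\\
\bar\kappa_{t+1}&=\mathrm{proj}_K\big(\bar\kappa_t+\gamma\zeta_t\,\mathrm{sign}(e_t)\big),
\end{aligned}\tag{3}
$$
with $\mathrm{sign}(0)=0$. Either $\bar Q_t=Q_t$, or $\bar Q_t$ consists of target networks with $\bar\theta_{t+1}=\bar\theta_t+\tau\eta_t(\theta_t-\bar\theta_t)$ for an arbitrary $\tau>0$.

The actor parameter $\kappa(\cdot)$ is any affine function of $\bar\kappa$. A constant gives the recursion in the theorem of Werge et al. Their implemented updates, with equal learning rates, preserve $\bar\kappa+\gamma\kappa$, which corresponds to slope $-1/\gamma$.

For a generic value $k$ of $\bar\kappa$, write the residual as
$$e(Q,k;Z)=(\mu+\kappa(k)\delta)(Q(x))-r-\gamma(\mu+k\delta)(Q(x')).$$

**Split AEA.** In (3), disagreement changes the target, and the target in turn changes the disagreement. We remove this loop. Train an ensemble $U_t$ by the critic update in (3), with $\bar\kappa=0$ and no target networks. Train one more critic $v_t=\phi_1^\top\psi_t$ to predict discounted disagreement:
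$$\psi_{t+1}=\psi_t+\eta_t\,\phi_1(x_t)\big[\gamma\delta(U_t(x_t'))+\gamma v_t(x_t')-v_t(x_t)\big].$$
The output critics are $Q_{i,t}=U_{i,t}+\bar\kappa_tv_t$.

**Learning the split parameter.** Fix a floor $\varepsilon>0$, which is needed because the disagreement can vanish. Put
$$\mathcal L(U,v,k;Z)=\frac{|e(U+kv,k;Z)|}{\max\{\delta(U(x')),\varepsilon\}}.$$
Since $\delta(U+kv)=\delta(U)$, the residual is affine in $k$, so $\mathcal L$ is convex in $k$. Take a subgradient $g_t$ of $\mathcal L(U_t,v_t,\cdot\,;Z_t)$ at $\bar\kappa_t$ and set
$$\bar\kappa_{t+1}=\mathrm{proj}_K\big(\bar\kappa_t-\zeta_t(g_t+\lambda_t\bar\kappa_t)\big).$$
Split AEA uses $\eta_t=(t+2)^{-2/3}$, $\zeta_t=(t+2)^{-1}$ and $\lambda_t=1/\log(t+2)$.

## 4 Theoretical Analysis

Let $\mathcal V_i\subset L^2(d)$ be the tangent space spanned by the coordinates of $\phi_i$, and let $\Pi_i$ be the orthogonal projection onto it. The kernel operator $H_ig=\phi_i^\top\mathbb E[\phi_i(x)g(x)]$ is positive definite on $\mathcal V_i$. Denote its inverse there by $S_i$, so that $S_iH_i=\Pi_i$. Put $\mathcal T_kQ=\bar r+\gamma P[(\mu+k\delta)(Q)]$. A *fixed point at $k$* is an ensemble satisfying
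$$Q_i=f_i+\Pi_i(\mathcal T_kQ-f_i)\qquad\text{for all }i.$$

We measure differences between critics by a *kernel mismatch* $\rho$. If the tangent spaces coincide, let $S=\frac1N\sum_iS_i$, and let $\rho\ge0$ be the smallest number such that
$$\frac1N\sum_i\|(S_i-S)g\|^2\le\rho^2\|Sg\|^2\qquad(g\in\mathcal V_1).$$
Otherwise set $\rho=\infty$. A common kernel gives $\rho=0$. The *stability radius* is
$$R_\rho=\frac1{\beta c}\sqrt{\max\big\{4(1-\beta),\ (1-\beta^2)(2+\rho^{-2})\big\}}.\tag{4}$$
In particular, $R_0=\infty$ and $R_\rho\ge R_\infty=2\sqrt{1-\beta}/(\beta c)$.

When the fixed point $Q^k$ is unique, write $e_k=e(Q^k,k;Z)$ and $\delta_k'=\delta(Q^k(x'))$. We call $k\in K$ an *equilibrium* if no strict majority of residuals favors a feasible move:
$$\big[\nu(e_k>0)\le\tfrac12\ \text{ or }\ k=\max K\big]\quad\text{and}\quad\big[\nu(e_k<0)\le\tfrac12\ \text{ or }\ k=\min K\big].$$
Let $\mathcal E$ be the set of equilibria.

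**Theorem 4.1 (Stability and convergence).** *Let $K\subset(-R_\rho,R_\rho)$, and run (3) from any initialization, with or without target networks.*

*(a) Each $k\in K$ has a unique fixed point $Q^k$, and $k\mapsto Q^k$ is Lipschitz.*

*(b) Almost surely, $\|Q_t-Q^{\bar\kappa_t}\|\to0$ and every limit point of $\bar\kappa_t$ lies in $\mathcal E$. If $\mathcal E$ has empty interior, then $(Q_t,\bar\kappa_t)$ converges almost surely to $(Q^{k^*},k^*)$ for a possibly random $k^*\in\mathcal E$.*

*(c) Suppose the samples are i.i.d., $\eta_t\propto(t+1)^{-p}$ with $\frac12<p<1$, and $\zeta_t\propto(t+1)^{-1}$. Then*
$$\mathbb E\|Q_t-Q^{\bar\kappa_t}\|^2=O\big(t^{-\min\{p,\,2-2p\}}\big).$$
*Suppose also that for all but countably many $k\in\mathcal E$ there is an $\alpha>0$ with $\mathbb E|e_k|^{-\alpha}<\infty$. Then the joint convergence in (b) holds even if $\mathcal E$ has interior.*

*(d) Suppose $\delta'_k>0$ almost surely and $\mathbb E[|e_k|/\delta_k']<\infty$. Then $k\in\mathcal E$ if and only if $u=k$ minimizes*
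$$\mathbb E\big[\,|e_k-\gamma(u-k)\delta_k'|\,/\,\delta_k'\,\big]\qquad\text{over }u\in K.$$
*This is the normalized absolute Bellman error with the critics and the actor parameter frozen.*

The moment condition in (c) holds, for example, if the reward has a bounded density given $(x,x')$. Section 6 shows that joint convergence can fail without an extra hypothesis of this kind, and that the word "frozen" cannot be removed from (d).

The next result shows that (4) is sharp, and that learning $\bar\kappa$ does not prevent divergence.

**Theorem 4.2 (Sharpness).** *Fix $N\ge2$, $\gamma\in(0,1)$ and a disagreement score, and let $\beta=\gamma$.*

*(a) Suppose $K\not\subset(-R_\infty,R_\infty)$. There is an on-policy problem with $N+1$ states, i.i.d. samples and one feature per critic on which $\sup_t\|Q_t\|=\infty$ almost surely. This holds for every initialization and all admissible step sizes, with or without target networks. If $\max_{k\in K}|k|>R_\infty$, all transition probabilities can be taken positive, and the samples may follow one trajectory.*

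*(b) For all sufficiently large $|k|$, there is a one-state problem with*
$$\rho=(1+o(1))\,\frac{2(2-\gamma)}{\gamma c\,|k|}\qquad(|k|\to\infty)$$
*on which (3), with $K=\{k\}$ and no target networks, diverges from some initialization. Hence the order $1/\rho$ in (4) is optimal as $\rho\to0$ with $N$ and $\gamma$ fixed.*

Split AEA needs no stability region. It also accounts for the response of the critics to the parameter.

**Theorem 4.3 (Unconditional convergence and optimality).** *Run Split AEA on i.i.d. samples, with arbitrary features and any compact interval $K$. Then $(U_t,v_t)$ converges almost surely to a deterministic pair $(U^*,v^*)$. The function $J(k)=\mathbb E\,\mathcal L(U^*,v^*,k;Z)$ is convex. If $k^\dagger$ is its minimizer on $K$ of least absolute value, then*
$$(Q_t,\bar\kappa_t)\to(U^*+k^\dagger v^*,\,k^\dagger)\qquad\text{almost surely.}$$
*If the tangent spaces coincide, then for every $k\in\mathbb R$ the unique AEA fixed point is $Q^k=U^*+kv^*$. In that case the critics converge to $Q^{k^\dagger}$, and $k^\dagger$ is a global minimizer on $K$ of $k\mapsto\mathbb E[|e_k|/\max\{\delta_k',\varepsilon\}]$.*

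Taking $K$ to be a single point gives exact thresholds for static aggregation rules.

**Corollary 4.4.** *Let $\omega_1\ge\dots\ge\omega_N$ be nonuniform weights summing to one, and put $\Lambda=(N\sum_j\omega_j^2)^{1/2}$. Train the critics on the target $r+\gamma\sum_j\omega_j\bar Q_{(j)}(x')$, with i.i.d. on-policy samples. They converge almost surely for all problems and features if and only if*
$$\gamma<\frac2{1+\Lambda}.$$
*The same holds for the REDQ minimum over a uniformly random pair, with $\Lambda^2=\frac{2(2N-1)}{3(N-1)}$.*

**Relation to the earlier proof.** We do not use the argument of Werge et al. It treats the projected operator as a sup-norm contraction, which an $L^2$ projection does not guarantee. It also differentiates the loss while ignoring the dependence of $Q^k$ on $k$. Our proof rests on the fact that a shared target damps the spread of the ensemble at rate one, although it damps the mean only at rate $1-\beta$. Balancing these two rates produces $\sqrt{1-\beta}$.

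## 5 Related Work

**Shared targets.** Apart from Werge et al. (2025), the closest work is Ghasemipour et al. (2022). They solve exact fitted evaluation with a common kernel and a fixed penalty. Their formula shows that the disagreement is unaffected by a shared target and that the penalty is backed up linearly. This observation underlies our case $\rho=0$ and the identity $Q^k=U^*+kv^*$. They do not treat different kernels, stochastic updates or a learned parameter. Learning a separate value function for uncertainty is also an established idea (O'Donoghue et al., 2018).

**Linear TD.** The $L^2$ monotonicity argument for a single critic is due to Tsitsiklis and Van Roy (1997). Fellows et al. (2023) use a distribution-shift condition like Assumption 2.1(1), and Lee and He (2019) analyze averaged targets for one critic. Köse and Ruszczyński (2020) handle a different nonlinear target, a risk measure of the next state, under a small-distortion condition. Our proof uses a storage function in the sense of Willems (1972).

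**Two-timescale approximation.** The general results of Doan (2021) and Singh et al. (2026) assume Lipschitz updates and a strongly monotone or contractive fast map. Here the slow update is discontinuous, and stability of the fast map is the main thing to be proved. Once it is proved, the mean-square tracking estimate is standard. The vanishing penalty in Split AEA is classical Tikhonov regularization.

## 6 Examples

**Size of the region.** Take the AEA score with $N=10$, $\gamma=0.99$ and on-policy data. Then $\mathrm{Lip}(\delta)=10/9$, and the radii are as follows.

| Result | Kernels | Radius |
|---|---|---|
| Region (1) | common | $0.009$ |
| Theorem 4.1 | arbitrary | $0.158$ (sharp) |
| Theorem 4.1 | $\rho\le0.11$ | more than $1$ |
| Theorem 4.1 | common | $\infty$ |
| Theorem 4.3 (Split AEA) | arbitrary | $\infty$ |

The discount thresholds in Corollary 4.4 are about $0.828$ for the minimum of two critics, $0.481$ for the minimum of ten, and $0.915$ for REDQ with ten.

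The next two examples use the AEA score, the common feature $\phi_i\equiv1$, $\kappa\equiv0$ and no target networks. There are three states, and $x,x'$ are independent and uniform. The samples are i.i.d. We take $K=[-b,b]$ for any $b>0$, so $K$ may lie inside (1).

**Equilibria need not be unique or optimal.** Let $N=2$, $r=0$ and $f_1=-f_2=\frac12(1,1,-2)$. The offsets have mean zero. So at the fixed point both weights equal the expected target $\theta$, and the disagreement in the three states is $(1,1,2)$. Hence $\theta=\gamma(\theta+\frac43k)$ and $e_k=\gamma k(\frac43-\delta_k')$. It follows that
$$\mathbb E\frac{|e_k|}{\delta_k'}=\frac{\gamma|k|}3,\qquad\gamma\,\mathbb E\,\mathrm{sign}(e_k)=\frac{\gamma\,\mathrm{sign}(k)}3.$$
The mean AEA update is therefore gradient *ascent* on the normalized error. We have $\mathcal E=\{-b,0,b\}$, and the equilibria $\pm b$ maximize the error. Split AEA converges to $k^\dagger=0$, where the ensemble mean is the true value.

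**The parameter need not converge.** Let $f_i=0$, start all critics at zero, and give the three states rewards $-1$, $0$ and $1$. Appendix B.6 constructs step sizes satisfying Assumption 2.1 for which, almost surely, $\bar\kappa_t$ hits both endpoints of $K$ infinitely often.

## 7 Impact and Limitations

In the linearized model under Assumption 2.1, a disagreement penalty can destabilize the critics only if they respond differently to the same target. The admissible penalty is then governed by the kernel mismatch, and one additional critic removes the restriction.

As in the theorem we improve, the policy is fixed and the features do not change. The mismatch $\rho$ is infinite whenever the tangent spaces differ, so (4) may be conservative for nearly equal spaces. For finite positive $\rho$ we determine the order of the radius as $\rho\to0$, but not its exact value. Theorem 4.3 concerns the AEA objective, and a small Bellman error need not mean a better policy. We have not tested Split AEA with deep networks.

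# Appendix

## A Prior Results

The tools in this section are standard in stochastic approximation; see Benveniste et al. (1990) for the Poisson equation method. We prove the exact forms needed. The letter $C$ denotes a constant that may change from line to line, and $\nu G=\int G\,d\nu$.

**Lemma A.1.** *Let $G_t$ be uniformly bounded functions determined by $Z_0,\dots,Z_{t-1}$, with $\|G_{t+1}-G_t\|_\infty\le C\eta_t$. For $\alpha_t=\eta_t$ or $\alpha_t=\zeta_t$, the series $\sum_t\alpha_t(G_t(Z_t)-\nu G_t)$ converges almost surely.*

*Proof.* In the i.i.d. case, the series is an $L^2$-bounded martingale. In the Markov case, put $\hat G_t=\sum_{n\ge0}(\mathsf M^nG_t-\nu G_t)$. The map $G_t\mapsto\hat G_t$ is linear and bounded in the sup norm, and
$$G_t(Z_t)-\nu G_t=[\hat G_t(Z_t)-\mathsf M\hat G_t(Z_{t-1})]+[\mathsf M\hat G_t(Z_{t-1})-\mathsf M\hat G_t(Z_t)].$$
The first bracket is a bounded martingale difference. The weighted sum of the second converges by summation by parts, because $\|\alpha_{t+1}\hat G_{t+1}-\alpha_t\hat G_t\|_\infty\le C(\alpha_t-\alpha_{t+1}+\alpha_t\eta_t)$ is summable. ∎

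**Lemma A.2.** *Suppose $X_{t+1}\le(1-\alpha_t)X_t+\alpha_tu+\epsilon_t$ for large $t$, where $\alpha_t\in[0,1]$, $\sum\alpha_t=\infty$, and $\sum\epsilon_t$ converges. Then $\limsup X_t\le u$.*

*Proof.* The sequence $Y_t=X_t+\sum_{n\ge t}\epsilon_n$ satisfies $Y_{t+1}\le(1-\alpha_t)Y_t+\alpha_t(u+o(1))$. Iterate this inequality and use $\prod(1-\alpha_t)=0$. ∎

Now consider a finite-dimensional recursion $w_{t+1}=w_t+\eta_tF(w_t,k_t,Z_t)$. Here $k_t\in K$ is determined by $Z_0,\dots,Z_{t-1}$, and $|k_{t+1}-k_t|\le\zeta_t$. Assume that, uniformly in $z$,
$$
\begin{aligned}
|F(w,k,z)|&\le C(1+|w|),\\
|F(w,k,z)-F(w',k',z)|&\le C|w-w'|+C|k-k'|(1+|w|).
\end{aligned}\tag{5}
$$
Write $F_k(w)=\mathbb E\,F(w,k,Z)$ and $L_t=1+|w_t|$.

**Lemma A.3.** *Almost surely there is a sequence $M_t\to0$ such that $\tilde w_t=w_t+L_tM_t$ satisfies*
$$\tilde w_{t+1}=\tilde w_t+\eta_tF_{k_t}(w_t)+o(\eta_t)L_t.\tag{6}$$

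*Proof.* By (5), $|w_{t+1}-w_t|\le C\eta_tL_t$. Hence the functions $G_t=F(w_t,k_t,\cdot)/L_t$ satisfy the hypotheses of Lemma A.1. Take $M_t=\sum_{n\ge t}\eta_n(G_n(Z_n)-\nu G_n)$. Then
$$w_{t+1}=w_t+\eta_tF_{k_t}(w_t)+L_t(M_t-M_{t+1}).$$
The remainder in (6) is therefore $(L_{t+1}-L_t)M_{t+1}=o(\eta_t)L_t$. ∎

**Lemma A.4.** *Suppose also that, for some inner product and some $\lambda>0$,*
$$\langle w-w',F_k(w)-F_k(w')\rangle_*\le-\lambda|w-w'|_*^2\qquad\text{for all }w,w'\text{ and }k\in K.\tag{7}$$
*Then $F_k$ has a unique zero $w^k$, which is Lipschitz in $k$, and $w_t-w^{k_t}\to0$ almost surely. Suppose in addition that the samples are i.i.d., $\eta_t\asymp t^{-p}$ with $\frac12<p<1$, and $\zeta_t\asymp1/t$. Then $\mathbb E|w_t-w^{k_t}|^2=O(t^{-\min\{p,2-2p\}})$.*

*Proof.* We work in the norm $|\cdot|_*$ and drop the star. By (5) and (7), the map $w\mapsto w+\eta F_k(w)$ is a $(1-\lambda\eta/2)$-contraction for small $\eta$. This gives the unique zero. Moreover, $\lambda|w^k|\le|F_k(0)|\le C$ and
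$$\lambda|w^k-w^{k'}|\le|F_k(w^{k'})-F_{k'}(w^{k'})|\le C|k-k'|.$$

Put $u_t=\tilde w_t-w^{k_t}$. We have $F_{k_t}(w_t)=F_{k_t}(\tilde w_t)+o(1)L_t$ and $|w^{k_{t+1}}-w^{k_t}|=o(\eta_t)$. So (6) gives
$$|u_{t+1}|\le(1-\lambda\eta_t/2)|u_t|+o(\eta_t)L_t.$$
Since $M_t\to0$, eventually $L_t\le C(1+|u_t|)$. Thus $|u_{t+1}|\le(1-\lambda\eta_t/4)|u_t|+o(\eta_t)$, and $u_t\to0$ by Lemma A.2. Hence $L_t$ is bounded and $w_t-w^{k_t}\to0$.

For the rate, let $D_t=\mathbb E|w_t-w^{k_t}|^2$. Conditioning on the past gives
$$\mathbb E|w_{t+1}-w^{k_t}|^2\le(1-2\lambda\eta_t+C\eta_t^2)D_t+C\eta_t^2.$$
By Young's inequality, for large $t$,
$$D_{t+1}\le(1-\lambda\eta_t)D_t+C\eta_t(\eta_t+\zeta_t^2/\eta_t^2).$$
Because $1/t=o(\eta_t)$, the sequence $Y_t=t^{\min\{p,2-2p\}}D_t$ eventually satisfies $Y_{t+1}\le(1-\lambda\eta_t/2)Y_t+C\eta_t$. It is therefore bounded. ∎

## B New Results

For (3), let $w=\theta$, or $w=(\theta,\bar\theta)$ when target networks are used. Condition (5) follows from (2) and the boundedness of features, offsets and rewards. We identify weights with the functions they represent. The mean drift of $Q_i$ is $H_i(\mathcal T_k\bar Q-Q_i)$. So the zeros of $F_k$ are exactly the fixed points at $k$, with $\bar Q=Q$.

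### B.1 A dissipation inequality

For $q\in\prod_i\mathcal V_i$, write $m=\frac1N\sum_iq_i$ and $s^2=\frac1N\sum_i\|q_i-m\|^2$, so that $\|q\|^2=\|m\|^2+s^2$. Put $\chi=c\max_{k\in K}|k|$. If $q=Q-Q'$, then (2), Jensen's inequality and Assumption 2.1(1) give
$$\|\mathcal T_kQ-\mathcal T_kQ'\|\le\beta(\|m\|+\chi s).\tag{8}$$

**Lemma B.1.** *Let $K\subset(-R_\rho,R_\rho)$. There are positive definite quadratic forms $W,E$ on $\prod_i\mathcal V_i$ and a number $\vartheta\in(0,1)$ with the following properties.*

1. *For every $q$, we have $\beta^2(\|m\|+\chi s)^2\le\vartheta E(q)$.*
2. *For every $q$ and $b\in L^2(d)$, the derivative of $W$ in the direction $\dot q_i=H_i(b-q_i)$ satisfies $\dot W\le\|b\|^2-E(q)$.*

*Proof.* We take $E=A\|m\|^2+Bs^2$ with $A,B>0$. By Cauchy–Schwarz, property 1 holds with $\vartheta=\beta^2(1/A+\chi^2/B)$. It remains to obtain property 2 with $\vartheta<1$.

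Let $W_1=\frac1N\sum_i\langle q_i,S_iq_i\rangle$. Since $S_iH_i=\Pi_i$ and $q_i\in\mathcal V_i$,
$$\dot W_1=2\langle m,b\rangle-2\|m\|^2-2s^2=\|b\|^2-\|m\|^2-\|b-m\|^2-2s^2.\tag{9}$$
By (4), one of the following two cases holds.

*Case 1: $\beta^2\chi^2<4(1-\beta)$.* Take $W=(2-\beta)W_1$ and use
$$2(2-\beta)\langle m,b\rangle\le\|b\|^2+(2-\beta)^2\|m\|^2.$$
This gives property 2 with $A=\beta(2-\beta)$ and $B=2(2-\beta)$. Then
$$\vartheta=\frac{\beta+\beta^2\chi^2/2}{2-\beta}<1.$$

*Case 2: $\rho<\infty$ and $\beta^2\chi^2<(1-\beta^2)(2+\rho^{-2})$.* The tangent spaces now coincide. Define
$$z=S^{-1}\frac1N\sum_iS_iq_i,\qquad W_2=\frac1N\sum_i\langle q_i-z,S_i(q_i-z)\rangle.$$
We have $z-m=S^{-1}\frac1N\sum_i(S_i-S)(q_i-m)$. For a unit vector $g\in\mathcal V_1$, Cauchy–Schwarz and the definition of $\rho$ give
$$\langle g,z-m\rangle=\frac1N\sum_i\langle(S_i-S)S^{-1}g,\,q_i-m\rangle\le\rho s.$$
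Thus $\|z-m\|\le\rho s$. Since $\sum_iS_i(q_i-z)=0$, the motion of $z$ does not contribute to $\dot W_2$. Therefore
$$\dot W_2=\frac2N\sum_i\langle q_i-z,b-q_i\rangle=2\langle m-z,b-m\rangle-2s^2\le2\rho s\|b-m\|-2s^2.$$

Take $W=W_1+\xi W_2$ with $\xi\ge0$. Combine the last bound with (9) and maximize over $\|b-m\|$:
$$\dot W\le\|b\|^2-\|m\|^2-(2+2\xi-\xi^2\rho^2)s^2.$$
If $\rho>0$, the choice $\xi=\rho^{-2}$ gives $A=1$ and $B=2+\rho^{-2}$, so $\vartheta<1$. If $\rho=0$, then $\vartheta\to\beta^2$ as $\xi\to\infty$, so any large $\xi$ works. ∎

**Lemma B.2.** *If $K\subset(-R_\rho,R_\rho)$, then (7) holds, with or without target networks.*

*Proof.* Consider the difference of two solutions of $\dot w=F_k(w)$. It suffices to find a positive definite quadratic form of this difference whose derivative is at most a negative definite form. Both forms must be independent of $k$. Let $q$ and $\bar q$ be the differences of the critics and of the target critics, and let $y=\mathcal T_k\bar Q-\mathcal T_k\bar Q'$. By (8) and Lemma B.1, $\|y\|^2\le\vartheta E(\bar q)$.

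Without target networks, $\bar q=q$ and $\dot q_i=H_i(y-q_i)$. Hence $\dot W\le-(1-\vartheta)E(q)$.

With target networks, $\dot q_i=H_i(y-q_i)$ and $\dot{\bar q}_i=\tau(q_i-\bar q_i)$. Make the invertible linear change of variables $(q,\bar q)\mapsto(g,\bar q)$, where $g_i=\bar q_i+\tau S_i(q_i-\bar q_i)$. Substitution gives
$$\dot{\bar q}_i=H_i(g_i-\bar q_i),\qquad\dot g_i=\tau(\Pi_iy-g_i).$$
On $\mathcal U=\mathcal V_1+\dots+\mathcal V_N$, the map $\Gamma b=(\Pi_ib)_i$ is injective. Write $g=\Gamma b+n$ uniquely, with $b\in\mathcal U$ and $n\perp\Gamma\mathcal U$. Then
$$\dot b=\tau(\Pi_{\mathcal U}y-b),\qquad\dot n=-\tau n,\qquad\dot{\bar q}_i=H_i(b-\bar q_i)+H_in_i.$$

Choose $1<\alpha<1/\vartheta$ and set
$$V=W(\bar q)+\frac\alpha\tau\|b\|^2+\frac M{2\tau}\|n\|^2.$$
Lemma B.1 and the inequality $2\langle b,y-b\rangle\le\|y\|^2-\|b\|^2$ give
$$\dot V\le-(\alpha-1)\|b\|^2-(1-\alpha\vartheta)E(\bar q)+C\|\bar q\|\|n\|-M\|n\|^2.$$
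The right side is negative definite for large $M$. ∎

### B.2 Proof of Theorem 4.1

Lemmas B.2 and A.4 prove (a), the tracking statement in (b), and the rate in (c). For the discontinuous slow update we use the following observation.

**Lemma B.3.** *Let $I=[k-2\epsilon,k+2\epsilon]$, where $\epsilon>0$ and $k+2\epsilon<\max K$. Let $G$ be bounded with $\nu G>0$. Suppose that, almost surely, $\mathrm{sign}(e_t)\ge G(Z_t)$ for all large $t$ with $\bar\kappa_t\in I$. Then almost surely $|\bar\kappa_t-k|\le\epsilon$ for only finitely many $t$. The mirrored statement holds for downward drift.*

*Proof.* For large $t$, one step from $I$ cannot reach $\max K$. So $\bar\kappa_{t+1}\ge\bar\kappa_t+\gamma\zeta_tG(Z_t)$ whenever $\bar\kappa_t\in I$. By Lemma A.1, $\sum\zeta_t(G(Z_t)-\nu G)$ converges. Hence every late stay in $I$ is finite. During such a stay, including its exit step, the sequence never falls by as much as $\epsilon/2$.

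A late visit to $[k-\epsilon,k+\epsilon]$ is therefore followed by an exit above $I$. Any later re-entry lands above $k+3\epsilon/2$, since the steps vanish. The sequence then stays above $k+\epsilon$ until it exits above $I$ again. ∎

**Limit points.** Put $\Delta_t=|w_t-w^{\bar\kappa_t}|$, which tends to zero almost surely. Bounded features and part (a) give
$$|e_t-e_k(Z_t)|\le C(\Delta_t+|\bar\kappa_t-k|).\tag{10}$$
Suppose $k<\max K$ and $\nu(e_k>0)>\frac12$. Choose $u>0$ with $\nu(e_k>u)>\frac12$, and set $G=2\cdot\mathbf 1\{e_k>u\}-1$. By (10), Lemma B.3 applies for small $\epsilon$. The case $k>\min K$ and $\nu(e_k<0)>\frac12$ is symmetric.

Thus each point of $K\setminus\mathcal E$ has a deterministic neighborhood that almost surely contains no limit point. Countably many such neighborhoods cover $K\setminus\mathcal E$, so almost surely all limit points lie in $\mathcal E$. The increments of $\bar\kappa_t$ vanish, so its limit set is an interval. If $\mathcal E$ has empty interior, this interval is a point. This proves (b).

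**Convergence in (c).** The sets $A_n=\{k\in K:\mathbb E|e_k|^{-1/n}\le n\}$ are closed by Fatou's lemma. By Jensen's inequality, they cover all but countably many points of $\mathcal E$. Let $B_n=A_n\cap\mathcal E\cap\mathrm{int}\,K$. For $k\in B_n$, the residual $e_k$ has no atom at zero, so $\mathbb E\,\mathrm{sign}(e_k)=0$.

Let $h_t$ be the conditional mean of $\mathrm{sign}(e_t)$ given $Z_0,\dots,Z_{t-1}$. If $\bar\kappa_t\in B_n$, then (10) and Markov's inequality give
$$|h_t|\le2\,\nu(|e_{\bar\kappa_t}|\le C\Delta_t)\le2n(C\Delta_t)^{1/n}.$$
The polynomial bound on $\mathbb E\Delta_t^2$ shows that, almost surely, $\sum_t\zeta_t\Delta_t^{1/n}<\infty$ for all $n$. The martingale $\sum_t\zeta_t(\mathrm{sign}(e_t)-h_t)$ also converges almost surely.

Fix a path with these properties whose limit set lies in $\mathcal E$, and suppose the limit set has positive length. By Baire's theorem, its interior contains a closed interval $I$ of positive length that lies in some $A_n$, and hence in $B_n$. At late times the projection is inactive on $I$. The two convergent series then show that the displacement during a stay in $I$ tends to zero. But the sequence must cross $I$ infinitely often with vanishing steps, which is a contradiction.

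**Frozen optimality.** The function in (d) is convex in $u$. At $u=k$, its right derivative is $\gamma(1-2\nu(e_k>0))$ and its left derivative is $\gamma(2\nu(e_k<0)-1)$. The first-order conditions on $K$ are exactly the definition of $\mathcal E$. ∎

### B.3 Proof of Theorem 4.2

Fix $a\in\mathbb R^N$ with $\mu(a)=0$, $\mathrm{sd}(a)=1$ and $\delta(a)=c$. Its indices are taken modulo $N$.

**Part (a): construction.** Let $k^*$ be an endpoint of $K$ of largest absolute value, and put $\sigma=\mathrm{sign}(k^*)$ and $\xi=\sqrt{1-\gamma}$. Since $|k^*|\ge R_\infty$, we have $\gamma(1+|k^*|c\xi)\ge2-\gamma$. Choose $\epsilon\in[0,1]$ so that $\gamma'=\gamma(1-3\epsilon/4)$ still satisfies
$$\gamma'(1+|k^*|c\xi)\ge2-\gamma.\tag{11}$$
We can take $\epsilon>0$ when $|k^*|>R_\infty$.

There is one action. The states form two blocks, $\{\circ\}$ and $\mathbb Z_N$, with $d(\circ)=\frac34$ and $d(x)=\frac1{4N}$ on $\mathbb Z_N$. With probability $\epsilon$, the next state is drawn from $d$. Otherwise it is uniform on the current block. Then $dP=d$, and all transitions are positive if $\epsilon>0$. Set $f_i=0$ and
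$$\phi_i(\circ)=0,\quad r(\circ)=-\sigma,\qquad\phi_i(x)=\sigma+\xi a_{i+x},\quad r(x)=\sigma\quad(x\in\mathbb Z_N).$$

**The parameter tends to $k^*$.** If $x_t=x_t'=\circ$, then $e_t=\sigma$ whatever the weights are. This event has probability at least $9/16$. Therefore
$$\sigma\,\mathrm{sign}(e_t)\ge2\cdot\mathbf 1\{x_t=x_t'=\circ\}-1,$$
and the right side has positive mean. Lemma B.3, whose proof does not use stability of the critics, excludes every limit point other than $k^*$. Hence $\bar\kappa_t\to k^*$ almost surely.

**The mean drift.** Each critic has one weight $\theta_i$. Define
$$D(\theta)=\frac1N\sum_{x\in\mathbb Z_N}\delta\big((\theta_i\phi_i(x))_i\big).$$
On $\mathbb Z_N$, each $\phi_i$ has mean $\sigma$ and mean square $2-\gamma$. The mean drift of $\theta_i$ at $k^*$ is therefore
$$\tfrac14\big[1+\gamma'\big(\mu(\bar\theta)+|k^*|D(\bar\theta)\big)-(2-\gamma)\theta_i\big].$$

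We claim that for every $\theta$,
$$\gamma'\big(\mu(\theta)+|k^*|D(\theta)\big)\ge(2-\gamma)\mu(\theta).\tag{12}$$
If $\mu(\theta)<0$, this follows from $D\ge0$ and $\gamma'<2-\gamma$. Now let $\mu(\theta)\ge0$. The function $D$ is convex and invariant under cyclic shifts of $\theta$. Averaging over these shifts gives $D(\theta)\ge D(\mu(\theta)\mathbf 1)=c\xi\mu(\theta)$, and (12) follows from (11).

Define a linear functional by $\Psi(w)=\mu(\theta)$ without target networks, and by $\Psi(w)=\mu(\theta)+\frac{2-\gamma}{4\tau}\mu(\bar\theta)$ with them. In both cases, (12) gives
$$\Psi(F_{k^*}(w))\ge\tfrac14\qquad\text{for all }w.$$

**Divergence.** Fix a path on which (6) holds and $\bar\kappa_t\to k^*$. Suppose $\theta_t$ is bounded. Then $\bar\theta_t$ is bounded too, since its update is eventually a convex combination. By (5) and (6),
$$\Psi(\tilde w_{t+1})\ge\Psi(\tilde w_t)+\eta_t(\tfrac14-o(1)).$$
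So $\Psi(\tilde w_t)\to\infty$ while $\tilde w_t$ is bounded, which is a contradiction.

**Part (b).** Take one state, with zero reward and zero offsets. Put $\sigma=\mathrm{sign}(k)$ and $\xi=(2-\gamma)/(\gamma c|k|)$. For large $|k|$, the numbers
$$H_i=\frac{\sigma+\xi a_i}{\sigma-\xi a_i}$$
are positive. Use the features $\phi_i=\sqrt{H_i}$ and start from $Q_{i,0}=\sigma+\xi a_i$.

The initial target is $\gamma(\sigma+k\xi c)=2\sigma$, and $H_i(2\sigma-Q_{i,0})=Q_{i,0}$. Positive homogeneity gives $Q_t=Q_0\prod_{n<t}(1+\eta_n)$, which diverges. Finally, $S_i=1-2\sigma\xi a_i+O(\xi^2)$, so $\rho=2\xi+O(\xi^2)$. ∎

### B.4 Proof of Theorem 4.3

**The critics.** The recursion for $(U_t,v_t)$ does not involve $\bar\kappa_t$ and satisfies (5). Let $(q,u)$ be the difference of two solutions of its mean dynamics. Lemma B.1 with $K=\{0\}$ gives $\dot W\le-(1-\vartheta)E(q)$. By (2) and Assumption 2.1(1),
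$$\frac d{dt}\langle u,S_1u\rangle\le-2(1-\beta)\|u\|^2+2\beta c\,\|u\|\,s.$$
So the form $MW(q)+\langle u,S_1u\rangle$ verifies (7) for large $M$. Lemma A.4 gives a unique limit $(U^*,v^*)$. Here $U^*$ is the fixed point at $0$, and
$$v^*=\gamma\Pi_1P(v^*+\delta(U^*)).\tag{13}$$
The distance $\Delta_t$ of the weights from their limit satisfies $\Delta_t\to0$ almost surely and $\mathbb E\Delta_t^2=O(t^{-2/3})$. In particular, $\sum_t\zeta_t\Delta_t<\infty$ almost surely.

**The parameter.** The function $J$ is convex and continuous, so $k^\dagger$ is well defined. The data are bounded and the denominator of $\mathcal L$ is at least $\varepsilon$. Hence $|g_t|\le C(1+\Delta_t)$ and
$$\sup_{k\in K,\,z}|\mathcal L(U_t,v_t,k;z)-\mathcal L(U^*,v^*,k;z)|\le C\Delta_t.$$
Put $X_t=(\bar\kappa_t-k^\dagger)^2$. Nonexpansiveness of the projection and the subgradient inequality give
$$X_{t+1}\le X_t-2\zeta_t\big[J(\bar\kappa_t)-J(k^\dagger)+\lambda_t\bar\kappa_t(\bar\kappa_t-k^\dagger)\big]+\epsilon_t.$$
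Here $\epsilon_t$ is the sum of $C\zeta_t\Delta_t$, $C\zeta_t^2(1+\Delta_t)^2$, and $\zeta_t$ times a bounded martingale difference. So $\sum\epsilon_t$ converges almost surely.

Fix $u>0$. Every minimizer $k$ of $J$ on $K$ satisfies $k^\dagger(k-k^\dagger)\ge0$. Hence $J-J(k^\dagger)$ has a positive lower bound on the compact set $\{k\in K:k^\dagger(k-k^\dagger)\le-u\}$. Since $\lambda_t\to0$, for all large $t$ and all $k\in K$,
$$J(k)-J(k^\dagger)+\lambda_tk^\dagger(k-k^\dagger)\ge-\lambda_tu.$$
Therefore $X_{t+1}\le(1-2\zeta_t\lambda_t)X_t+2\zeta_t\lambda_tu+\epsilon_t$. As $\sum\zeta_t\lambda_t=\infty$, Lemma A.2 gives $\limsup X_t\le u$. Since $u$ was arbitrary, $\bar\kappa_t\to k^\dagger$.

**Identification with AEA.** Suppose $\Pi_i=\Pi_1$ for all $i$. Subtracting the fixed-point equations at $k$ and at $0$ shows that any fixed point at $k$ has the form $Q_i=U_i^*+u$, with one $u\in\mathcal V_1$ for all $i$. For an ensemble of this form, $\delta(Q)=\delta(U^*)$. The fixed-point equation is then equivalent to
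$$u=\gamma\Pi_1P(u+k\,\delta(U^*)).$$
The right side is a $\beta$-contraction in $u$. By (13), its unique fixed point is $kv^*$. Thus $Q^k=U^*+kv^*$, and $J(k)=\mathbb E[|e_k|/\max\{\delta_k',\varepsilon\}]$. ∎

### B.5 Proof of Corollary 4.4

Put $\delta(u)=\sum_j(\frac1N-\omega_j)u_{(j)}$. Its coefficients are nondecreasing, not all zero, and sum to zero. By the rearrangement inequality, $\delta$ is the maximum of the linear forms obtained by permuting these coefficients, and it is a disagreement score. Cauchy–Schwarz gives $c^2=\Lambda^2-1$, with equality attained at a multiple of the coefficient vector.

The given target is that of (3) with $K=\{-1\}$. The condition $1<R_\infty$ reads $\gamma^2(\Lambda^2-1)<4(1-\gamma)$, which is equivalent to $\gamma\Lambda<2-\gamma$. Theorems 4.1 and 4.2(a) give the two directions.

For REDQ, include the random pair in $Z_t$. Condition (5) still holds. The mean drift is that of the weights $\omega_j=(N-j)/\binom N2$, for which $\Lambda^2=\frac{2(2N-1)}{3(N-1)}$. When $K$ is a point, both proofs use only (5) and the mean drift, so they apply unchanged. ∎

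### B.6 The nonconvergent example

In the last example of Section 6, all critics equal one number $\theta_t$. Put $u_t=(1-\gamma)\theta_t$ and $\alpha_t=(1-\gamma)\eta_t$. Then
$$u_{t+1}=u_t+\alpha_t(r_t-u_t),\qquad e_t=u_t-r_t.$$
If $\alpha_t\le\frac12$ for all $t$, then $|u_t|<1$, and $\mathrm{sign}(e_t)$ has conditional mean $\frac13\mathrm{sign}(u_t)$.

Divide time into stages $n=1,2,\dots$. Stage $n$ has one step with $\alpha_t=2^{-n}$, followed by $n^22^{n^3}$ small steps with $\alpha_t=2^{-n^3}$. Set $\zeta_t=\alpha_t/n$ throughout the stage. These step sizes satisfy Assumption 2.1.

Write $\alpha=2^{-n^3}$, and let $u^{(n)}$ be the value after the first step of stage $n$. After $j$ small steps, the value is $(1-\alpha)^ju^{(n)}$ plus a weighted sum of independent centered rewards. The squared weights sum to at most $\alpha$. By Hoeffding's inequality, the probability that any of these sums in stage $n$ exceeds $\alpha^{1/4}$ in absolute value is at most $2n^2\alpha^{-1}\exp(-\alpha^{-1/2}/2)$. By Borel–Cantelli, this happens in only finitely many stages.

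Every late stage therefore ends with $|u_t|\le e^{-n^2}+2^{-n^3/4}=o(2^{-n})$. Suppose the first reward of a late stage $n$ is $+1$. Then $u^{(n)}\ge2^{-n-1}$, and throughout the small steps
$$u_t\ge2^{-n-1}e^{-2n^2}-2^{-n^3/4}>0.$$
Over these steps, the conditional means of $\gamma\zeta_t\,\mathrm{sign}(e_t)$ sum to $\gamma n/3$. The martingale part is $o(1)$, because $\sum\zeta_t^2<\infty$. If $\bar\kappa_t$ did not hit $\max K$ during the stage, it would rise by at least $\gamma n/3-o(1)$, which is impossible for large $n$.

Symmetrically, a first reward of $-1$ forces a visit to $\min K$. Almost surely, both first rewards occur in infinitely many stages. ∎
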